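# Primal and Dual Slater Conditions via the Quasirelative Interior: Which Cones Close the Duality Gap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a proper, convex and lower semicontinuous function over a closed pointed convex cone with dense linear span in a separable Banach space. We suppose that this problem and its Lagrange dual each have a feasible point in the quasirelative interior of the respective cone, taken in the weak\* topology for the dual. We determine the cones for which these two conditions always exclude a duality gap. In a reflexive space they are the cones with an interior point or a weakly compact base. Every nonreflexive separable Banach space is shown to contain further cones with this property. For each cone without the property we construct linear problems whose gap is arbitrarily close to the largest value allowed by the two Slater points.

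**Key Words.** Lagrange duality, duality gap, Slater condition, quasirelative interior, reflexivity.

## 1. Introduction

The *quasirelative interior* of Borwein and Lewis (Ref. 1) allows one to state a Slater condition for cones with empty interior, such as $l^p_+$ and $L^p_+$. On its own, this condition does not give strong duality. Daniele and Giuffrè (Ref. 2) supplemented it with their Assumption S. Boţ, Csetnek and Moldovan (Ref. 3) showed that for convex problems this assumption is equivalent to strong duality, and they proposed a condition on the conic extension of the problem. For later developments and a critical account see Refs. 4-6. These supplementary conditions involve the optimal value, which is usually unknown.

The failure of the Slater condition is illustrated in Ref. 3 by a linear problem in $l^2$ (Example 3.2 there, taken from Ref. 2). In that example the dual objective is identically $-\infty$. This suggests another supplement, which requires no knowledge of the optimal value: ask that *the dual problem satisfy the Slater condition too*. For which cones do the two conditions together force the optimal values to agree?

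In finite dimensions either condition suffices (Ref. 7, Theorem 31.4). In infinite dimensions two classes of cones are covered by classical arguments. If the cone has an interior point, the dual problem is solvable and there is no gap. If it has a weakly compact base, the primal problem is solvable and there is no gap. On the negative side, finite gaps are known for particular cones (Refs. 8-9). To our knowledge, the class of all cones for which the two conditions suffice has not been determined.

We determine it for the minimization of a proper, convex and lower semicontinuous function over a closed pointed convex cone $C$ with dense span in a separable Banach space $Y$. The two conditions always exclude a gap if and only if $\operatorname{int}C\neq\emptyset$, or $C$ has a bounded base and

$$C^{**}\setminus Y\subseteq Y+\operatorname{int}C^{**}.$$

In reflexive spaces only the two classical classes remain. In *every* nonreflexive separable Banach space there are others. For these cones neither problem need be solvable in general, yet in each instance one of the two is.

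Section 2 collects notation and three lemmas. In Section 3 we state the problem and construct gaps for the cones violating the criterion. Section 4 contains the duality theorem, the characterization and the new cones.

## 2. Preliminaries

Throughout, $Y\neq\{0\}$ is a real separable Banach space, regarded as a subspace of $Y^{**}$. We write $\langle\lambda,\xi\rangle$ for the pairing of $\lambda\in Y^*$ with $\xi\in Y^{**}$. Interiors refer to the norm topologies. We consider a closed convex cone $C\subseteq Y$ with

$$C\cap(-C)=\{0\},\qquad \operatorname{cl}(C-C)=Y, \tag{1}$$

and we put

$$C^*=\{\lambda\in Y^*:\langle\lambda,y\rangle\ge0\ \ \forall y\in C\},\qquad C^{\#}=\{\lambda\in Y^*:\langle\lambda,y\rangle>0\ \ \forall y\in C\setminus\{0\}\},$$

$$C^{**}=\{\xi\in Y^{**}:\langle\lambda,\xi\rangle\ge0\ \ \forall\lambda\in C^*\}.$$

By the bipolar theorem, $C^{**}$ is the weak\* closure of $C$ and $C^{**}\cap Y=C$.

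A point $a\in C$ belongs to $\operatorname{qri}C$ if $\operatorname{cl}\operatorname{cone}(C-a)$ is a linear subspace or, equivalently, if the normal cone to $C$ at $a$ is one (Ref. 1). Under (1) this gives

$$\operatorname{qri}C=\{a\in C:\langle\lambda,a\rangle>0\ \ \forall\lambda\in C^*\setminus\{0\}\}, \tag{2}$$

and this set equals $\operatorname{int}C$ when the latter is nonempty. In the same way, $C^\#$ is the quasirelative interior of $C^*$ for the weak\* topology. Both sets are nonempty. To see this, take a sequence dense in the part of $C$ lying in the unit ball, respectively weak\* dense in that part of $C^*$, and sum it with weights $2^{-n}$.

For $\xi\in Y^{**}$ one has

$$\xi\in\operatorname{int}C^{**}\iff\exists\,\eta>0:\ \langle\lambda,\xi\rangle\ge\eta\|\lambda\|\quad\forall\lambda\in C^*. \tag{3}$$

For $\xi\in Y$ the same inequality describes $\operatorname{int}C$. Hence $Y\cap\operatorname{int}C^{**}=\operatorname{int}C$.

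**Definition 2.1.** The cone $C$ has a *bounded base* if some $\sigma\in Y^*$ satisfies $\langle\sigma,y\rangle\ge\|y\|$ for all $y\in C$. It has a *weakly compact base* if, in addition, $\{y\in C:\langle\sigma,y\rangle=1\}$ is weakly compact.

A bounded base exists if and only if $\operatorname{int}C^*\ne\emptyset$. In that case every weak\* convergent net in $C$ is eventually bounded. Consequently $\|\omega\|\le\langle\sigma,\omega\rangle$ on $C^{**}$, and the base is weakly compact if and only if $C^{**}=C$.

**Definition 2.2.** The cone $C$ satisfies condition (RC) if either $\operatorname{int}C\ne\emptyset$, or $C$ has a bounded base and $C^{**}\setminus Y\subseteq Y+\operatorname{int}C^{**}$.

**Lemma 2.1.** *Let $a\in\operatorname{qri}C$ and $\omega\in C^{**}$.*

(a) *If $\omega\in Y+\operatorname{int}C^{**}$, then $a+\omega\in\operatorname{int}C^{**}$.*

(b) *If $\omega\notin Y+\operatorname{int}C^{**}$, there is a weak\* null sequence of unit vectors $\lambda_i\in C^*$ with $\langle\lambda_i,\omega\rangle\to0$.*

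**Proof.** Suppose that $a+\omega\notin\operatorname{int}C^{**}$. By (3) there are unit vectors $\lambda_i\in C^*$ with $\langle\lambda_i,a\rangle+\langle\lambda_i,\omega\rangle\to0$. Both terms are nonnegative, so both tend to zero. Every weak\* cluster point of $(\lambda_i)$ lies in $C^*$ and vanishes at $a$, hence is zero by (2). Thus $(\lambda_i)$ is weak\* null, which proves (b).

Moreover, $\langle\lambda_i,\omega-y\rangle\to0$ for every $y\in Y$. By (3), no point $\omega-y$ lies in $\operatorname{int}C^{**}$. This is the contrapositive of (a). □

We use the following standard formulas for finite-dimensional subspaces $E\subseteq Y$ and $F\subseteq Y^*$. The distance from $\xi\in Y^{**}$ to $E$ is the norm of the restriction of $\xi$ to $E^\perp$. The distance from $\lambda\in Y^*$ to $F$ is the norm of the restriction of $\lambda$ to $F_\perp=\bigcap_{\mu\in F}\ker\mu$.

**Lemma 2.2.** *Let $(w_i)$ be a weakly null net of unit vectors in $Y$, or a weak\* null net of unit vectors in $Y^*$. If $F$ is a finite-dimensional subspace of the same space, then eventually $\operatorname{dist}(w_i,F)>1/3$.*

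**Proof.** Otherwise, along a subnet, there are $x_i\in F$ with $\|w_i-x_i\|\le1/3$ and $x_i\to x$ in norm. Then $\|x\|\ge2/3$. But the weak, respectively weak\*, lower semicontinuity of the norm gives $\|x\|\le1/3$. □

**Lemma 2.3.** *If* (RC) *fails, then $\operatorname{int}C=\emptyset$ and at least one of the following holds:*

(A) *$0$ belongs to the weak closure of $\Sigma=\{y\in C:\|y\|=1\}$;*

(B) *there is $\omega\in C^{**}\setminus Y$ with $\omega\notin Y+\operatorname{int}C^{**}$.*

**Proof.** Clearly $\operatorname{int}C=\emptyset$. Suppose that (B) fails, so that $C$ has no bounded base. Let $Q$ be the weak\* closure of $\Sigma$ in $Y^{**}$, and let $K\subseteq C^{**}$ be the weak\* closed convex hull of $Q$. Both sets are weak\* compact. We have $0\in K$, since a separating functional would give a bounded base.

If $0$ is not an extreme point of $K$, there is $\omega\neq0$ with $\pm\omega\in C^{**}$. By (1), $\omega\notin Y$. As (B) fails, $\omega=y+\xi$ with $y\in Y$ and $\xi\in\operatorname{int}C^{**}$. Then $-y=\xi-\omega\in Y\cap\operatorname{int}C^{**}=\operatorname{int}C$, a contradiction.

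So $0$ is an extreme point of $K$. By Milman's theorem (Ref. 10), the extreme points of $K$ lie in $Q$. This gives (A). □

## 3. Duality Gaps under the Two Slater Conditions

### 3.1. The Problem and Its Dual

Let $f:Y\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with conjugate $f^*$. We study the pair

$$(\mathrm P)\quad\inf_{y\in C}f(y),\qquad\qquad(\mathrm D)\quad\sup_{\lambda\in C^*}\inf_{y\in Y}\,[f(y)-\langle\lambda,y\rangle]=\sup_{\lambda\in C^*}-f^*(\lambda),$$

whose optimal values are denoted by $v(\mathrm P)$ and $v(\mathrm D)$. *Strong duality* means that they agree and that (D) is solvable. The two Slater conditions read

$$\exists\,a\in\operatorname{dom}f\cap\operatorname{qri}C,\qquad\exists\,s\in\operatorname{dom}f^*\cap C^\#. \tag{4}$$

They make both values finite, and

$$0\le v(\mathrm P)-v(\mathrm D)\le f(a)+f^*(s). \tag{5}$$

Given $a\in\operatorname{qri}C$, $s\in C^\#$ and a closed subspace $L\subseteq Y$, let $f$ equal $s$ on $a+L$ and $+\infty$ elsewhere. We obtain the linear pair

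$$(\mathrm P_L)\quad\inf_{y\in(a+L)\cap C}\langle s,y\rangle,\qquad\qquad(\mathrm D_L)\quad\sup_{\lambda\in(s+L^\perp)\cap C^*}\langle s-\lambda,a\rangle.$$

It satisfies (4), and the upper bound in (5) is $\langle s,a\rangle>0$.

**Remark 3.1.** Problem $(\mathrm P_L)$ is the problem with cone and equality constraints of Refs. 2-3, with $S=Y$, $g(y)=-y$ and $h(y)=y-a+L\in Y/L$. It satisfies all the hypotheses of Ref. 2 except possibly Assumption S.

A problem $\inf\{f_0(x):x\in S,\ g(x)\in-C\}$ has the same primal and dual values as (P) with $f(y)=\inf\{f_0(x):x\in S,\ g(x)=-y\}$. It is therefore covered whenever this marginal function is proper, convex and lower semicontinuous.

The next example explains the setting. If we asked for dual attainment, or allowed arbitrary constraint maps, no cone with empty interior would qualify.

**Example 3.1.** Let $\operatorname{int}C=\emptyset$ and $a\in\operatorname{qri}C$. By Baire's theorem $C-a$ is not absorbing, so there is $u$ with $a+tu\notin C$ for all $t>0$. Since $u\notin C$, some element of $C^*$ is negative at $u$. Adding a small multiple of an element of $C^\#$, we obtain $s\in C^\#$ with $\langle s,u\rangle<0$.

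(a) For $L=\mathbb Ru$ the point $a$ solves $(\mathrm P_L)$. A dual feasible $\lambda$ with the same objective value would satisfy $\langle\lambda,a\rangle=0$, hence $\lambda=0$. This contradicts $\langle\lambda,u\rangle=\langle s,u\rangle$, so strong duality fails.

(b) Adapting a well-known example of Duffin, take $S=\mathbb R^2_+$, $f_0(t,r)=e^{-\sqrt{tr}}$ and $g(t,r)=-a-tu$. Feasibility forces $t=0$, so the primal value is $1$. We have $g(0,0)\in-\operatorname{qri}C$, and the dual objective is finite at $s$. Letting $t\to0$ with $tr\to\infty$ shows that the dual objective is nonpositive on $C^*$.

### 3.2. Linear Problems with Large Gap

The subspace in the next theorem is built together with its annihilator. The selection of vectors far from a given finite-dimensional subspace is borrowed from the construction of basic and weak\* basic sequences (see Ref. 11).

**Theorem 3.1.** *Let $\operatorname{int}C=\emptyset$, $a\in\operatorname{qri}C$ and $s\in C^\#$.*

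(a) *If* (A) *holds, there is a closed subspace $L$ with*

$$(a+L)\cap C=\{a\},\qquad(s+L^\perp)\cap C^*=\{s\}.$$

*In particular, $v(\mathrm P_L)=\langle s,a\rangle$ and $v(\mathrm D_L)=0$.*

(b) *If* (B) *holds, then for every $\varepsilon>0$ there is a closed subspace $L$ with $(a+L)\cap C=\{a\}$ and $0\le v(\mathrm D_L)\le\varepsilon$.*

**Proof.** In case (a) put $\omega=0$ and $\kappa=0$. In case (b) take $\omega$ from (B), multiplied by a small positive number so that $\langle s,\omega\rangle\le\varepsilon$, and put

$$\rho=\operatorname{dist}(\omega,Y),\qquad\kappa=2(1+\|\omega-a\|)/\rho.$$

In both cases $\omega\notin Y+\operatorname{int}C^{**}$. Fix a sequence $(\lambda_i)$ as in Lemma 2.1(b).

Let $(a_n)$ run through a countable dense subset of the unit ball of $Y$. Let $(s_n)$ run through a countable weak\* dense subset of the unit ball of $Y^*$. In both sequences each element is to occur infinitely often. Put $E_n=\operatorname{span}\{a_1,\dots,a_n\}$.

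We construct vectors $u_j\in Y$ and functionals $\mu_k\in Y^*$, which may be slightly modified at later stages. After stage $n$ they will satisfy

$$\langle\mu_k,u_j\rangle=0\quad(j,k\le n),\qquad\text{and in case (b) also}\quad\langle\mu_k,\omega-a\rangle=0\quad(k\le n). \tag{6}$$

Suppose that stage $n-1$ is complete. Stage $n$ has two steps.

*Step 1: the new functional.* Choose $T>3(1+\kappa)$ so large that

$$\frac{3\,(1+(1+\kappa)\|u_j\|)}{T-3(1+\kappa)}\le2^{-n}\qquad(j<n).$$

By Lemma 2.2 we can then choose $\lambda=\lambda_i$ such that $\operatorname{dist}(\lambda,\operatorname{span}\{\mu_k:k<n\})>1/3$ and $\ell_n:=T\lambda\in C^*$ satisfies

$$\langle\ell_n,a\rangle\le2^{-n},\qquad|\langle\ell_n,\omega-a\rangle|\le1,\qquad|\langle\ell_n,u_j\rangle|\le1\quad(j<n).$$

In case (a) put $\psi_n=0$. In case (b) we have $\operatorname{dist}(\omega-a,E_n)\ge\rho$, so there is $\psi_n\in E_n^\perp$ with

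$$\|\psi_n\|\le\kappa,\qquad\langle\psi_n,\omega-a\rangle=-\langle\ell_n-s_n,\omega-a\rangle.$$

Define $\mu_n=\ell_n-s_n+\psi_n$.

There is $z\in Y$ with $\|z\|\le3$, $\langle\lambda,z\rangle=1$ and $\langle\mu_k,z\rangle=0$ for $k<n$. We have $\langle\mu_n,z\rangle\ge T-3(1+\kappa)$ and $|\langle\mu_n,u_j\rangle|\le1+(1+\kappa)\|u_j\|$. Replace each $u_j$, $j<n$, by

$$u_j-\frac{\langle\mu_n,u_j\rangle}{\langle\mu_n,z\rangle}\,z.$$

This moves $u_j$ by at most $2^{-n}$, and the new vector is annihilated by $\mu_1,\dots,\mu_n$.

*Step 2 in case* (a)*: the new vector.* Choose $T>3$ with $3(1+\|\mu_k\|)/(T-3)\le2^{-n}$ for $k\le n$. By (A) and Lemma 2.2, there is $y\in\Sigma$ such that $\operatorname{dist}(y,\operatorname{span}\{u_j:j<n\})>1/3$ and $c_n:=Ty\in C$ satisfies

$$\langle s,c_n\rangle\le2^{-n},\qquad|\langle\mu_k,c_n\rangle|\le1\quad(k\le n).$$

Define $u_n=c_n-a_n$.

There is $\zeta\in Y^*$ with $\|\zeta\|\le3$, $\langle\zeta,y\rangle=1$ and $\langle\zeta,u_j\rangle=0$ for $j<n$. We have $\langle\zeta,u_n\rangle\ge T-3$ and $|\langle\mu_k,u_n\rangle|\le1+\|\mu_k\|$. Replace each $\mu_k$, $k\le n$, by

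$$\mu_k-\frac{\langle\mu_k,u_n\rangle}{\langle\zeta,u_n\rangle}\,\zeta.$$

This moves $\mu_k$ by at most $2^{-n}$ and establishes (6).

*Step 2 in case* (b)*: the new vector.* The functionals $\mu_1,\dots,\mu_n$ vanish at $\omega-a$, and $\omega$ is a weak\* limit of points of $C$. We can therefore find $c_n\in C$ with $\langle s,c_n\rangle\le\varepsilon+2^{-n}$ and with all the numbers $\langle\mu_k,c_n-a\rangle$ as small as we wish. Since $\bigcap_{k\le n}\ker\mu_k$ has finite codimension, we may arrange that it contains a vector $u_n$ with $\|u_n-(c_n-a)\|\le2^{-n}$. No functional is modified, and (6) holds.

*Passage to the limit.* The successive versions of $u_n$ and $\mu_n$ converge in norm to some $\bar u_n$ and $\bar\mu_n$, which differ from the first versions by at most $2^{1-n}$. By (6), $\langle\bar\mu_k,\bar u_j\rangle=0$ for all $j,k$. Let $L$ be the closed span of the vectors $\bar u_j$. Then $\bar\mu_k\in L^\perp$ for all $k$.

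Let $u\in L$ satisfy $a+u\in C$. From $\langle\ell_n,a+u\rangle\ge0$ we get $\langle\ell_n,u\rangle\ge-2^{-n}$. The sequence $(\psi_n)$ is bounded and $\psi_n\in E_n^\perp$, so it is weak\* null. Hence

$$0=\langle\bar\mu_n,u\rangle=\langle\ell_n,u\rangle-\langle s_n,u\rangle+o(1),$$

which gives $\liminf_n\langle s_n,u\rangle\ge0$. By the choice of $(s_n)$, every functional in the unit ball is nonnegative at $u$. Thus $u=0$, and $(a+L)\cap C=\{a\}$.

Now let $\mu\in L^\perp$ satisfy $s+\mu\in C^*$, so that $\langle\mu,c_n\rangle\ge-\langle s,c_n\rangle$. In case (a),

$$0=\langle\mu,\bar u_n\rangle=\langle\mu,c_n\rangle-\langle\mu,a_n\rangle+o(1).$$

This gives $\liminf_n\langle\mu,a_n\rangle\ge0$, and so $\mu=0$.

In case (b) the same identity holds with $a$ in place of $a_n$, and it gives $-\langle\mu,a\rangle\le\varepsilon$. The left-hand side is the dual objective at $s+\mu$, so $v(\mathrm D_L)\le\varepsilon$. Finally, $s$ is dual feasible with objective value $0$. □

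## 4. The Cones for Which the Gap Vanishes

### 4.1. A Duality Theorem

We now show that (RC) is sufficient. The idea is that an asymptotically optimal sequence which escapes from $Y$ produces an interior point of $C^{**}$, and such a point can do the work of an ordinary Slater point. The last step is the iteration from the open mapping theorem, as used by Robinson (Ref. 12).

**Theorem 4.1.** *Suppose that $C$ satisfies* (RC)*, and let $f$ be proper, convex and lower semicontinuous and satisfy* (4)*. Then $v(\mathrm P)=v(\mathrm D)$, and at least one of the two problems has an optimal solution.*

**Proof.** Consider the convex function $p(z)=\inf\{f(y):y-z\in C\}$. We have $p(0)=v(\mathrm P)$. Its conjugate equals $f^*$ on $C^*$ and $+\infty$ elsewhere, so $p$ has a continuous affine minorant. We use two standard facts (Ref. 13). First, $v(\mathrm D)=p^{**}(0)$ is the value at $0$ of the lower semicontinuous hull of $p$. Second, if $p$ is bounded above near $0$, then $\partial p(0)\ne\emptyset$ and strong duality holds.

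If $\operatorname{int}C\neq\emptyset$, then $a\in\operatorname{int}C$ and $p\le f(a)$ near $0$, so we are done. Assume therefore that the second alternative in (RC) holds, with $\sigma$ as in Definition 2.1.

By the first fact, there are $y_n\in\operatorname{dom}f$ and $c_n\in C$ with

$$\|y_n-c_n\|\to0,\qquad f(y_n)\to v(\mathrm D).$$

Fix $\alpha\in\mathbb R$ with $f(a)\le\alpha$ and $f(y_n)\le\alpha$ for all $n$. After passing to a subsequence, one of the following cases occurs.

*Case 1: $(c_n)$ is bounded.* Let $\omega\in C^{**}$ be a weak\* cluster point of $(c_n)$, and hence of $(y_n)$. If $\omega\in Y$, then $\omega\in C$, and weak lower semicontinuity gives $f(\omega)\le v(\mathrm D)$. So $\omega$ solves (P), there is no gap, and the proof is finished.

If $\omega\notin Y$, then (RC) and Lemma 2.1(a) give $\xi:=(a+\omega)/2\in\operatorname{int}C^{**}$. This point is a weak\* cluster point of the bounded sequence $x_n=(a+y_n)/2$.

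*Case 2: $1\le\|c_n\|\to\infty$.* Since $\langle s,y_n\rangle\le\alpha+f^*(s)$, the nonnegative numbers $\langle s,c_n\rangle$ are bounded. A weak\* cluster point $\omega\in C^{**}$ of $(c_n/\|c_n\|)$ therefore satisfies $\langle s,\omega\rangle=0$ and $\langle\sigma,\omega\rangle\ge1$. As $s\in C^\#$, it cannot lie in $Y$.

Again by (RC) and Lemma 2.1(a), $\xi:=a+\omega\in\operatorname{int}C^{**}$. This point is a weak\* cluster point of the bounded sequence $x_n=a+(y_n-a)/\|c_n\|$.

In both remaining situations, let $K$ be the closed convex hull of the points $x_n$. It is bounded, and $f\le\alpha$ on $K$. By (3) there is $\eta>0$ with

$$\sup_{x\in K}\langle\lambda,x\rangle\ge\langle\lambda,\xi\rangle\ge\eta\|\lambda\|\qquad\forall\lambda\in C^*.$$

Every functional bounded above on $K-C$ belongs to $C^*$. By separation, $\operatorname{cl}(K-C)$ thus contains the ball of radius $\eta$ about $0$.

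Let $\|z\|\le\eta/2$ and put $z_0=z$. Choose inductively $k_j\in K$ and $d_j\in C$ such that $z_j:=2z_{j-1}-(k_j-d_j)$ has norm at most $\eta/2$. Then

$$z=\sum_{j\ge1}2^{-j}(k_j-d_j).$$

The series $\sum_j2^{-j}k_j$ converges to some $k\in K$. Consequently $k-z=\sum_j2^{-j}d_j\in C$, and $p(z)\le f(k)\le\alpha$. So $p$ is bounded above near $0$, and strong duality holds. □

Combining this with Section 3, we obtain the main result.

**Theorem 4.2.** *Let $C$ be a closed convex cone satisfying* (1) *in a separable Banach space. The following statements are equivalent:*

(i) *for every proper, convex and lower semicontinuous $f$ satisfying* (4)*, one has $v(\mathrm P)=v(\mathrm D)$ and one of the two problems is solvable;*

(ii) *$v(\mathrm P_L)=v(\mathrm D_L)$ for all $a\in\operatorname{qri}C$, $s\in C^\#$ and all closed subspaces $L$;*

(iii) *$C$ satisfies* (RC)*.*

*If they fail, then for any prescribed $a\in\operatorname{qri}C$ and $s\in C^\#$, the supremum of $v(\mathrm P_L)-v(\mathrm D_L)$ over all closed subspaces $L$ equals $\langle s,a\rangle$.*

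**Proof.** Theorem 4.1 gives (iii)⇒(i), and (i)⇒(ii) is clear. If (iii) fails, then Lemma 2.3, Theorem 3.1 and (5) give the last assertion. In particular, (ii) fails. □

**Corollary 4.1.** *If $Y$ is also reflexive, the statements of Theorem 4.2 hold if and only if $\operatorname{int}C\ne\emptyset$ or $\operatorname{int}C^*\neq\emptyset$. Otherwise, any $a\in\operatorname{qri}C$ and $s\in C^\#$ are the only feasible points of some pair $(\mathrm P_L)$, $(\mathrm D_L)$.*

**Proof.** Here $C^{**}\setminus Y=\emptyset$, and (B) is impossible. Apply Theorem 4.2, Lemma 2.3 and Theorem 3.1(a). □

**Corollary 4.2.** *For the positive cone of a separable Banach lattice, the statements of Theorem 4.2 hold if and only if the cone has an interior point. In particular, they fail for $l^p_+$ and $L^p_+[0,1]$, $1\le p<\infty$.*

**Proof.** Suppose that (RC) holds and $\operatorname{int}C=\emptyset$, and take $\sigma$ as in Definition 2.1. Then $Y$ is infinite-dimensional, so it contains a sequence of pairwise disjoint positive unit vectors $e_n$. Recall also that $Y$ is a sublattice of $Y^{**}$ (Ref. 14).

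If $\xi\in\operatorname{int}C^{**}$, there is $r>0$ with $\xi\ge re_n$ for all $n$. By disjointness, $\xi\ge r(e_1+\dots+e_N)$. Hence $\langle\sigma,\xi\rangle\ge rN$ for all $N$, which is impossible.

Thus $\operatorname{int}C^{**}=\emptyset$, and (RC) forces $C^{**}=C$. So $(e_n)$ has a weak cluster point in $Y$. On the other hand, for finite sums,

$$\Big\|\sum t_ne_n\Big\|=\Big\|\sum|t_n|e_n\Big\|\ge\|\sigma\|^{-1}\sum|t_n|.$$

Therefore $(e_n)$ is equivalent to the unit vector basis of $l^1$, which has no weak cluster point. □

### 4.2. New Cones in Nonreflexive Spaces

The two corollaries might suggest that (RC) never admits more than the classical cones. We show that this is true only in reflexive spaces. The starting point is the triangular system with which James detects nonreflexivity (Ref. 15). Other characterizations of reflexivity by bases of cones can be found in Ref. 16.

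**Theorem 4.3.** *A separable Banach space $Y\neq\{0\}$ is nonreflexive if and only if it contains a closed convex cone which satisfies* (1) *and* (RC)*, has empty interior and has no weakly compact base.*

**Proof.** In a reflexive space bounded bases are weakly compact, so no such cone exists. Let $Y$ be nonreflexive. Choose $\omega_0\in Y^{**}$ with $\operatorname{dist}(\omega_0,Y)=1$ and $\|\omega_0\|<2$, and a dense sequence $(w_n)_{n\ge1}$ in $Y$. Put $E_0=\{0\}$.

Given the finite-dimensional subspace $E_n$, choose $\theta_n\in E_n^\perp$ with $\|\theta_n\|\le2$ and $\langle\theta_n,\omega_0\rangle=1$. By Helly's lemma, $\omega_0$ agrees on any finite set of functionals with some element of $Y$ of norm at most $2$. Take such an element $v_{n+1}$ for $\theta_0,\dots,\theta_n$, and put $E_{n+1}=E_n+\operatorname{span}\{v_{n+1},w_{n+1}\}$.

The subspaces $E_n$ increase and have dense union, and

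$$\theta_n\in E_n^\perp,\quad\tfrac12\le\|\theta_n\|\le2\quad(n\ge0),\qquad v_n\in E_n,\quad\|v_n\|\le2,\quad\langle\theta_k,v_n\rangle=1\quad(0\le k<n). \tag{7}$$

In particular, $(\theta_n)$ is weak\* null. Define

$$C=\Big\{y\in Y:\ \langle\theta_k,y\rangle\ge0,\ \ \operatorname{dist}(y,E_k)\le6\sqrt{\langle\theta_0,y\rangle\langle\theta_k,y\rangle}\quad\forall k\ge0\Big\}. \tag{8}$$

The distances are seminorms, and the geometric mean is concave and positively homogeneous. So $C$ is a closed convex cone. The constraint with $k=0$ reads $\|y\|\le6\langle\theta_0,y\rangle$, so $C$ is pointed and has a bounded base.

Let $n\ge1$, $e\in E_n$ and $\|e\|\le1/4$. For $k<n$ we have $\langle\theta_k,v_n+e\rangle\ge1/2$, while $\|v_n+e\|\le3$. For $k\ge n$, both sides of the distance inequality in (8) vanish at $v_n+e$. Hence $v_n+e\in C$. It follows that $E_n\subseteq C-C$, and (1) holds.

The functionals $\theta_n\in C^*$ are weak\* null and have norm at least $1/2$. By (3), $\operatorname{int}C=\emptyset$. A weak\* cluster point of $(v_n)$ lies in $C^{**}$ and takes the value $1$ at every $\theta_k$, so it is not in $Y$. Thus $C$ has no weakly compact base.

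It remains to verify (RC). Let $\omega\in C^{**}\setminus Y$. By scaling, we may assume that $\langle\theta_0,\omega\rangle=1$. Then $\omega$ is the weak\* limit of a net $(y_i)$ in $C$ with $\langle\theta_0,y_i\rangle=1$, and so $\|y_i\|\le6$.

Put $\gamma=\operatorname{dist}(\omega,Y)^2/72>0$. The distance to $E_k$ is weak\* lower semicontinuous on $Y^{**}$, so (8) gives

$$\langle\theta_k,\omega\rangle\ge\frac{\operatorname{dist}(\omega,E_k)^2}{36}\ge2\gamma\qquad\forall k\ge0.$$

In particular $\gamma\le1/2$. Put $T=4/\gamma\ge8$.

Fix $m\ge1$ and $e\in E_m$ with $\|e\|\le\gamma/4$. Eventually $\langle\theta_k,y_i\rangle\ge\gamma$ for all $k<m$. For such $i$ we claim that $y=Tv_1+y_i+e$ belongs to $C$. Note that $\langle\theta_0,y\rangle\ge T$, and consider the constraints in (8):

- For $k=0$, we have $\|y\|\le2T+7\le6T$.
- For $1\le k<m$, we have $v_1\in E_k$. Hence $\operatorname{dist}(y,E_k)\le7$ and $\langle\theta_k,y\rangle\ge\gamma/2$, while $6\sqrt{T\gamma/2}=6\sqrt2>7$.
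- For $k\ge m$, we have $Tv_1+e\in E_k$. Hence $\operatorname{dist}(y,E_k)=\operatorname{dist}(y_i,E_k)$ and $\langle\theta_k,y\rangle=\langle\theta_k,y_i\rangle$. Since $\langle\theta_0,y\rangle\ge\langle\theta_0,y_i\rangle$, the constraint is inherited from $y_i$.

This proves the claim, and in the limit $Tv_1+\omega+e\in C^{**}$. The union of the subspaces $E_m$ is dense, so

$$\langle\lambda,Tv_1+\omega\rangle\ge\frac\gamma4\|\lambda\|\qquad\forall\lambda\in C^*.$$

By (3), $\omega\in Y+\operatorname{int}C^{**}$. □

**Example 4.1.** Once the system (7) has been constructed, the proof uses only its listed properties. In $c_0$, with unit vectors $e_n$, take $E_n=\operatorname{span}\{e_1,\dots,e_n\}$, $\langle\theta_n,y\rangle=y_{n+1}$ and $v_n=e_1+\dots+e_n$. Then (8) becomes

$$C=\{y\in c_0:\ y_n\ge0,\ \ y_k^2\le36\,y_1y_n\ \text{ for all }k\ge n\ge1\}.$$

This cone has no interior point and no weakly compact base. Nevertheless, every problem (P) over it which satisfies (4) has no duality gap. By Corollary 4.2, the same assertion is false for the positive cone of $c_0$.

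**Remark 4.1.** For the cones (8), one cannot specify in advance which problem is solvable. In Example 3.1(a) the primal problem is solvable and, since there is no gap, the dual is not.

For the opposite situation take

$$f(y)=\sum_{k\ge0}2^{-k}(\langle\theta_k,y\rangle-1)^2.$$

This function is convex and continuous, and (4) holds with $s=\theta_0$. We have $f(v_n)\to0$, whereas $f>0$ everywhere because $(\theta_k)$ is weak\* null. So (P) has no optimal solution.

**Remark 4.2.** The proof of Theorem 4.1 does not use separability, but the construction in Theorem 3.1 does. We make no claim about the necessity of (RC) in nonseparable spaces, nor about cones violating (1).
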